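# Global optimality in well posed quasiconcave bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a quasiconcave bilevel programming (QCBP) problem, two decision makers minimize continuous quasiconcave functions over a polytope $S$. If the second level solution is unique for every first level decision, some extreme point of $S$ is optimal. This does not yet give an efficient enumerative method, because testing one extreme point requires a global quasiconcave minimization.

We show that the same uniqueness assumption controls this inner problem. Let $S$ be given by its $N$ extreme points. Global optimality at either level then has a certificate that is checked with $N^{O(\log N)}$ comparisons of function values, whereas exponentially many may be needed without uniqueness. If the second level objective is also continuously differentiable and its minimum is uniformly sharp, $N$ linear programs give the second level solution and $N^2$ solve the QCBP problem. If that objective is a concave quadratic of fixed rank, or a product of a fixed number of positive affine functions, uniqueness alone gives a polynomial algorithm, although minimizing such functions is NP-hard in general. The nondifferentiable case contains the P-matrix linear complementarity problem.

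**Keywords:** Bilevel programming, concave minimization, global optimality, extreme point, triangulation, computational complexity

**AMS Classification:** 90C26, 90C31, 90C60

## 1 Introduction

A bilevel program describes a decision maker who chooses $x\in\mathbb R^{n_1}$, knowing that a second one will answer with an optimal $y\in\mathbb R^{n_2}$. We consider the QCBP problem

$$\text{Minimize } f_1(x,y)\quad\text{subject to: } x\in S_1,\ \ y \text{ solves (2)},\tag{1}$$

whose second level problem is

$$\text{Minimize } f_2(x,y)\quad\text{subject to: } y\in S(x)=\{y:(x,y)\in S\}.\tag{2}$$

Here $S$ is a non-empty polytope, $f_1$ and $f_2$ are continuous and quasiconcave on $S$, and $S_1=\pi(S)$, where $\pi(x,y)=x$. The feasible set of (1) is the induced region, IR. The customary well-posedness assumption is:

**(U)** *For every $x\in S_1$, problem (2) has exactly one optimal solution $y(x)$.*

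Calvete and Galé [4] proved that, under (U), IR is a connected union of faces of $S$, so that an extreme point of $S$ solves (1). In [5] they sought an analogue for local solutions, with a view to enumerative algorithms.

Such an algorithm must decide whether a given extreme point belongs to IR. When $f_2$ is linear, as in the $K$th-best method [1], this takes one linear program. Otherwise it takes a global minimization over a slice $S(x)$, which can have exponentially more extreme points than $S$. The extreme point theorem therefore leaves open whether (1) can be solved efficiently even when $S$ is a simplex.

This paper addresses that question. Let $S$ be given by the set $V$ of its $N$ extreme points, and assume (U). We prove the following.

* Global optimality in (2), and of an extreme point in (1), can be certified with $O(N^{2+\log_2(k+1)})$ comparisons of function values, where $k=\dim S_1<N$ (Theorem 8). If comparisons take polynomial time, neither problem is NP-hard unless coNP has proofs of quasi-polynomial length (Corollary 9).
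* If $f_2$ is continuously differentiable and its minimum is uniformly sharp, $N$ linear programs solve (2) and $N^2$ solve (1). For concave $f_2$, sharpness means that (U) survives small linear perturbations. Concave quadratics of fixed rank, and products of a fixed number of positive affine functions, admit a polynomial algorithm without sharpness (Theorem 12).
* For piecewise linear concave $f_2$ with a uniformly sharp minimum, computing $y(x)$ is at least as hard as the P-matrix linear complementarity problem (Theorem 14).

These are also results on ordinary concave minimization. After translating, adding slack variables and scaling, any program over a polytope reads

$$\text{Minimize } f(y)\quad\text{subject to: } Ay=b,\quad y_1+\dots+y_n=1,\quad y\ge0.\tag{3}$$

This is (2) with $x=b$ and $N=n$, whatever the number of rows of $A$. Problem (3) is NP-hard for concave quadratics of rank one [16] and for products of two positive affine functions [14]. By Theorem 12, both become polynomial when the optimal solution is unique for every feasible $b$.

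Section 2 gives examples and discusses earlier work, and Section 3 collects definitions and two known theorems. The certificates are constructed in Section 4 and the algorithms in Section 5. Section 6 concludes.

## 2 What can be expected from uniqueness of the second level solution?

One might suspect that (U) forces the second level to be a linear program in disguise. It does not. Let $S$ be the convex hull of the points $(x,y_1,y_2)$ given by

$$(0,0,0),\ (1,0,0),\ (2,1,0),\ (3,2,1),\ (4,3,3),\ (5,3,5),$$

and let $f_2=y_1(3-y_1)+4y_2$. Let $y^*(x)$ be the polygonal path through these points, and put $d=y-y^*(x)$. We claim that, on $S$,

$$f_2(x,y)-f_2(x,y^*(x))=d_1(3-y_1-y_1^*)+4d_2\ \ge\ |d_1|+|d_2|.\tag{4}$$

The six points, and hence all points of $S$, satisfy

$$0\le y_1\le \min\{3,1+y_2\},\qquad y_2\ge\max\{0,\,5(x-1-y_1)\},\qquad 2|y_1-x+1|\le y_2-x+2.$$

For $x\le2$ this gives $d_2\ge0$, $-d_2/5\le d_1\le3$ and $1-d_2\le 3-y_1-y_1^*\le3$. For $2\le x\le3$ it gives $2|d_1|\le d_2$ and $|3-y_1-y_1^*|\le2$. In both cases (4) follows. The case $x\ge3$ follows from the symmetry $(x,y_1,y_2)\mapsto(5-x,\,3-y_1,\,y_2-2x+5)$.

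Thus (U) holds. However, $(0,0)$ is preferred to the feasible point $(\frac12,0)$ at $x=1$, while $(3,3)$ is preferred to the feasible point $(\frac52,3)$ at $x=4$. No linear objective has both preferences.

Without (U), having few extreme points does not help. Given a feasible problem (3) with concave $f$ and a number $\theta$, let $(y_0,y)$ range over the unit simplex, and put $x=Ay+by_0$ and $f_2=f(y)+(\theta-f(0))y_0$. Then $S(b)$ is a pyramid over the feasible set of (3). Its apex gives an extreme point of $S$, which lies in IR exactly when the value of (3) is at least $\theta$. So testing one extreme point of a simplex is NP-hard.

Short certificates based on function values also fail without (U). Let $y$ range over the unit simplex of $\mathbb R^{2n}$, with $x_i=y_{2i-1}+y_{2i}$ and $f_2=-\|y\|^2$. At $x=(1/n,\dots,1/n)$, all $2^n$ extreme points of $S(x)$ are optimal. A proof that one of them is optimal must evaluate $f_2$ at all the others. Otherwise, subtracting a small smooth bump at an omitted point would preserve concavity and all evaluated values, and make the claim false.

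Finally, $N$ cannot be replaced by the number of inequalities defining $S$. For a graph with edge set $E$, take

$$S=\{(x,y):0\le y_i\le x\le1\},\qquad f_2=-\sum_{ij\in E}(y_i-y_j)^2-\sum_i2^{-i}y_i^2.$$

Then (U) holds and $y(1)$ is a maximum cut. Even linear bilevel problems with one first level variable are NP-hard in the inequality description [18].

Besides [4, 5], the closest antecedents are two decomposition theorems. Optimal bases of a linear program triangulate the space of right-hand sides [19], and the complementary cones of a P-matrix partition space [17]. Subdivisions induced by a projection but by no linear objective, as in our first example, are familiar from the theory of fiber polytopes [2].

Other exact polynomial algorithms for concave minimization of low rank restrict the geometry of the feasible set [10, 15], or find only a local minimum [12]. The idea that stable instances of a hard problem may be easy appears in Bilu and Linial [3], where the optimum must survive large perturbations of the costs. To our knowledge, the consequences of (U) for quasiconcave minimization proved here are new.

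## 3 Sharp solutions and a diameter result

In algorithmic statements, $V$ and $x$ are rational and "polynomial" refers to their binary length. Assumption (U) is a hypothesis on the input, and the algorithms do not test it. We write ri for relative interior and $F(p)$ for the smallest face of $S$ containing $p$.

**Definition 1.** *A set $\tau\subset V$ is optimal if its points have affinely independent projections and $\operatorname{conv}\tau\subset\mathrm{IR}$.*

If $\tau$ is optimal and $x\in\pi(\operatorname{conv}\tau)$, then $y(x)$ is found by solving a linear system.

**Definition 2.** *The second level solution is uniformly sharp if there is $\alpha>0$ such that*

$$f_2(x,y)-f_2(x,y(x))\ge\alpha\|y-y(x)\|\quad\text{for all }(x,y)\in S.$$

This is the single-valued case of the uniformly weak sharp minimum of Ye and Zhu [20]. None of our bounds depends on $\alpha$.

The next theorem is the Kalai–Kleitman bound [11], in the abstract form of [8]. We recall its proof for completeness.

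**Theorem 3.** *Let $\mathcal T$ be a family of $m$-element subsets of an $N$-element set, $m\ge1$. Call two members adjacent if they share $m-1$ elements. Suppose that, for every set $\rho$, the members containing $\rho$, if any, induce a connected graph. Then any two members are joined by a path with at most $N^{1+\log_2m}$ members.*

*Proof.* Arrange the members in layers by distance from a fixed one. For every $\rho$, the layers having a member that contains $\rho$ form an interval. Let $h(m,N)$ be the greatest length of a sequence of disjoint non-empty layers with this property. Clearly $h(1,N)\le N$ and $h(m,1)\le1$.

For $m,N\ge2$, remove the longest initial segment and the longest final segment that each use at most $N/2$ elements. If any layers remain, the interval property gives an element that occurs in all of them. Keeping the members that contain it, and deleting it from them, shows that

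$$h(m,N)\le2h(m,\lfloor N/2\rfloor)+h(m-1,N).$$

Induction gives $h(m,N)\le Nm^{\log_2N}=N^{1+\log_2m}$. □

A P-matrix is a square matrix whose principal minors are all positive.

**Theorem 4.** ([17]; see also [6]) *If $M$ is a P-matrix, the linear complementarity problem*

$$\mathrm{LCP}(M,q):\qquad w-Mz=q,\quad w,z\ge0,\quad w_iz_i=0\ \text{ for all } i$$

*has exactly one solution for every $q$. This solution is continuous and piecewise linear in $q$.*

## 4 Certificates of global optimality for the QCBP problem

In this section we assume (U) and put $k=\dim S_1$. The first lemma is essentially the theorem of [4]. We prove it in the form needed here.

**Lemma 5.** *The function $y(\cdot)$ is continuous, $y(x)$ is an extreme point of $S(x)$, and IR is a union of $k$-dimensional faces of $S$.*

*Proof.* Since $S$ is a polytope, $S(x)$ depends continuously on $x\in S_1$. Berge's maximum theorem and (U) give the continuity of $y(\cdot)$, so IR is closed. A quasiconcave function attains its minimum over a polytope at an extreme point, so $y(x)$ is one.

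Let $p\in\mathrm{IR}$. Then $\pi$ is injective on $F(p)$, for otherwise $p$ would be interior to a segment of $S$ with constant $x$. Hence $\dim F(p)\le k$.

Suppose that $F$ is a $k$-dimensional face and $p\in\operatorname{ri}F\cap\mathrm{IR}$. For $x'\in S_1$ near $\pi(p)$, the point $p'=(x',y(x'))$ is near $p$. Therefore $F(p')$ contains $p$, and so contains $F$. The bound on dimensions gives $F(p')=F$. Thus $p'$ is the unique point of $F$ above $x'$.

It follows that $\operatorname{ri}F\cap\mathrm{IR}$ is both open and closed in $\operatorname{ri}F$. Hence $F\subset\mathrm{IR}$.

The projections of these faces cover every $x\in S_1$ outside the projections of faces of dimension less than $k$. Their union is closed and dense in $S_1$, so it equals $S_1$. By (U), the faces themselves cover IR. □

In particular, a point of $V$ solves (1). We shall also use the following consequence, valid for non-empty $\tau\subset V$:

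$$\operatorname{ri}(\operatorname{conv}\tau)\cap\mathrm{IR}\ne\emptyset\quad\Longrightarrow\quad\operatorname{conv}\tau\subset\mathrm{IR}.\tag{5}$$

The next lemma extends an optimal set without any global minimization.

**Lemma 6.** *Let $\tau$ be an optimal set of $j$ points, $1\le j\le k$, and let $G$ be a $j$-dimensional face of $S_1$ containing $\pi(\tau)$. Let $H$ be an open half-space of $\operatorname{aff}G$, bounded by $\operatorname{aff}\pi(\tau)$, that meets $G$. Put*

$$W=\{v\in V:\pi(v)\in G\cap H\}.$$

*Then $W\neq\emptyset$, and one can compute in polynomial time points $p_v\in S$, $v\in W$, such that $\tau\cup\{v\}$ is optimal if and only if $f_2(p_v)=\min_{v'\in W}f_2(p_{v'})$.*

*Proof.* Some extreme point of $G$ lies in $H$, and it is the projection of a point $v_0\in V$. So $v_0\in W$. Let $\bar p$ be the barycenter of $\tau$, and put

$$x_\theta=(1-\theta)\pi(\bar p)+\theta\pi(v_0).$$

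For $v\in W$, the barycentric coordinates of $x_\theta$ with respect to $\pi(\tau\cup\{v\})$ are affine in $\theta$. At $\theta=0$, those belonging to $\tau$ equal $1/j$. The remaining one is zero and has positive slope.

We can therefore compute a rational $\theta\in(0,1)$ for which all these coordinates are positive, for all $v\in W$. Call the resulting point $\hat x$, and let $p_v$ be the point of $\operatorname{conv}(\tau\cup\{v\})$ above $\hat x$. By (5), $\tau\cup\{v\}$ is optimal if and only if $p_v=(\hat x,y(\hat x))$.

All the $p_v$ are feasible for (2) at $\hat x$. By (U), it only remains to show that $\tau\cup\{v\}$ is optimal for at least one $v\in W$.

Let $\theta$ decrease to zero along a sequence. Infinitely many of the points $(x_\theta,y(x_\theta))$ lie in one face $F\subset\mathrm{IR}$. Intersecting it with the face $S\cap\pi^{-1}(G)$, we may assume $\pi(F)\subset G$. By continuity $\bar p\in F$, and hence $\tau\subset F$. Since $\pi(F)$ meets $H$, some extreme point $v$ of $F$ belongs to $W$. Then $\operatorname{conv}(\tau\cup\{v\})\subset F\subset\mathrm{IR}$. □

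**Lemma 7.** *There is a family $\mathcal T$ of optimal sets of $k+1$ points with the following properties.*

*(a) Their convex hulls cover IR, and every $k$-dimensional face in IR contains one of them.*

*(b) Any two are joined by a sequence of at most $N^{1+\log_2(k+1)}$ members of $\mathcal T$ in which consecutive members share $k$ points.*

*Proof.* The faces of $S$ contained in IR form a polytopal complex. Triangulate it without new vertices, for instance by pulling the vertices in a fixed order [7]. Let $\mathcal T$ consist of the vertex sets of the $k$-simplices. Lemma 5 gives (a).

Since $\pi$ maps IR bijectively onto $S_1$, the projected simplices triangulate $S_1$. Let $\rho\ne\emptyset$ be contained in a member of $\mathcal T$. A small ball $B$ around a point of $\operatorname{ri}\pi(\operatorname{conv}\rho)$ meets exactly those projected simplices whose vertex sets contain $\rho$.

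The set $B\cap S_1$ is convex. Hence any two of these $k$-simplices are joined, within $B\cap S_1$, by a segment avoiding all simplices of dimension at most $k-2$. The $k$-simplices along this segment form a path of members containing $\rho$. For $\rho=\emptyset$, use all of $S_1$. Theorem 3 now gives (b). □

We can now state the first main result.

**Theorem 8.** *There is a deterministic verifier, which is given $V$ and accesses $f_1,f_2$ only by comparing their values at rational points of polynomial length, with the following property. For every QCBP problem satisfying (U), each of the claims*

*(a) $y$ solves (2) for the given $x$;*

*(b) the extreme point $v$ solves (1)*

*has an accepted certificate if and only if it is true. Verification takes $O(N^{2+\log_2(k+1)})$ comparisons. Its remaining running time is at most this number times a polynomial in the input length.*

*Proof.* The verifier first constructs one optimal set of $k+1$ points. By linear programming it finds faces $G_0\subset\dots\subset G_k=S_1$ with $\dim G_j=j$. The points of $S$ above $G_0$ form a face. So a point of $V$ above $G_0$ with least $f_2$ forms an optimal set. Applying Lemma 6 to $G_1,\dots,G_k$ in turn extends it to an optimal set $\sigma_0$ of $k+1$ points. This takes at most $(k+1)N$ comparisons.

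A certificate for (a) is a sequence $\sigma_1,\dots,\sigma_h$, with $h\le N^{1+\log_2(k+1)}$, of sets of $k+1$ points of $V$ having affinely independent projections. The verifier checks that:

1. $\sigma_1\subset\operatorname{aff}\sigma_0$;
2. for $1\le i<h$, the set $\tau=\sigma_i\cap\sigma_{i+1}$ has $k$ points, and the new point $v'$ of $\sigma_{i+1}$ passes the test of Lemma 6, with $G=S_1$ and $H$ the side containing $\pi(v')$;
3. $(x,y)\in\operatorname{conv}\sigma_h$.

The barycenter of $\sigma_0$ lies in a $k$-dimensional face $F\subset\mathrm{IR}$. Hence $\sigma_0\subset F$ and $F=S\cap\operatorname{aff}\sigma_0$. The first check therefore shows that $\sigma_1$ is optimal. The second shows inductively that every $\sigma_i$ is optimal, and the third then proves (a).

Conversely, suppose that (a) is true. By Lemma 7, there is a sufficiently short sequence from a member of $\mathcal T$ contained in $F$ to a member whose convex hull contains $(x,y)$. By Lemma 6 it passes all the checks. Each step costs at most $N$ comparisons.

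A certificate for (b) consists of a certificate that $v\in\mathrm{IR}$, together with a point $p'\in S$ for each $v'\in V$ with $f_1(v')<f_1(v)$. This point must satisfy $\pi(p')=\pi(v')$ and $f_2(p')<f_2(v')$. These points exclude every better extreme point from IR, so (b) follows from Lemma 5.

If (b) is true, take $p'=(\pi(v'),y(\pi(v')))$. It has polynomial length, because $y(\pi(v'))$ is an extreme point of $S(\pi(v'))$. □

**Corollary 9.** *Consider a class of QCBP problems satisfying (U), given with $V$, in which the above comparisons take polynomial time. Suppose that computing $y(x)$, or an optimal extreme point of (1), is NP-hard under polynomial Turing reductions whose queries stay in the class. Then*

$$\mathrm{coNP}\subset\mathrm{NTIME}\big(2^{O(\log^2L)}\big),$$

*where $L$ is the input length.*

*Proof.* Run the reduction, guessing the answer to each query together with its certificate. Some computation passes all the verifications, and every such computation uses only correct answers. This decides the complement of an NP-complete problem nondeterministically within the stated time. □

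## 5 Solving the QCBP problem by linear programming

Until Theorem 14 we continue to assume (U). Write $\mathrm{LP}(c,x)$ for the problem of minimizing $c\cdot y$ over $S(x)$. Using convex combinations of $V$, this is a linear program in $N$ variables.

Let $F\subset\mathrm{IR}$ be a non-empty face. The same constraints of $S$ are active at all points $(x,y)\in\operatorname{ri}F$. The cone of feasible directions of $S(x)$ at $y$ is therefore the same at all of them. Denote it by $K_F$. It is polyhedral, and it is pointed by Lemma 5.

**Lemma 10.** *Let $f_2$ be continuously differentiable near $S$. Then*

$$\nabla_yf_2(p)\cdot d\ge0\qquad\text{for all }p\in F,\ d\in K_F.\tag{6}$$

*If the second level solution is uniformly sharp, the inequality is strict for $d\ne0$.*

*Proof.* For $p\in\operatorname{ri}F$, inequality (6) is the first order necessary condition for (2). Under sharpness its left side is at least $\alpha\|d\|$. Both bounds extend to $F$ by continuity. □

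The point of the lemma is that $p$ may be an extreme point of $S$. A gradient taken from a fixed finite list thus supports the solution along a whole face.

**Lemma 11.** *Let $f_2$ be concave. The second level solution is uniformly sharp if and only if (U) holds for $f_2+c\cdot y$ for all sufficiently small $c$.*

*Proof.* Under sharpness, $y(x)$ remains the unique solution when $\|c\|<\alpha$.

Conversely, suppose that (U) holds for $\|c\|\le\varepsilon$, and fix $x$. The perturbed solution is continuous in $c$ and is one of the finitely many extreme points of $S(x)$. It therefore equals $y(x)$ on the whole ball. Thus

$$f_2(x,y)-f_2(x,y(x))\ge-c\cdot(y-y(x))\qquad\text{whenever }\|c\|\le\varepsilon.$$

Maximizing over $c$ gives sharpness with $\alpha=\varepsilon$. □

Recall that $f_2$ is pseudoconcave in $y$ if, for $y,y'\in S(x)$, the inequality $\nabla_yf_2(x,y)\cdot(y'-y)\le0$ implies $f_2(x,y')\le f_2(x,y)$. Differentiable concave functions have this property. So do products of positive affine functions, since their logarithms are concave.

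The second main result follows.

**Theorem 12.** *Assume (U), and let $f_2$ be continuously differentiable near $S$. Suppose that one of the following holds.*

*(a) The second level solution is uniformly sharp.*

*(b) $f_2=g+c_0\cdot y$, where $g$ is concave and $c_0$ avoids a certain finite union of hyperplanes depending only on $S$ and $g$.*

*(c) $f_2$ is pseudoconcave in $y$ and $f_2(p)=\varphi(Cp)+\ell(p)$, where $C$ has $r$ rows, $\varphi$ is a polynomial of degree at most $\nu$ with $\nu\ge1$, and $\ell$ is linear.*

*Then there is an explicit list $\mathcal C$ of cost vectors with the following property. For any $x\in S_1$, choose any optimal solution of $\mathrm{LP}(c,x)$ for each $c\in\mathcal C$. The one with the least value of $f_2$ is $y(x)$.*

*In cases (a) and (b), $\mathcal C=\{\nabla_yf_2(v):v\in V\}$. In case (c), $|\mathcal C|\le N^{r+1}$. Problem (1) is solved by at most $N|\mathcal C|$ linear programs. The running time is polynomial if gradients at rational points are rational, gradients and comparisons are computable in polynomial time, and, in case (c), $r$ and $\nu$ are fixed.*

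*Proof.* Fix $x$, and put $p^*=(x,y(x))$ and $F=F(p^*)$. By Lemma 5, $F\subset\mathrm{IR}$. It suffices to find $c\in\mathcal C$ with

$$c\cdot d>0\qquad\text{for all } d\in K_F\setminus\{0\}.\tag{7}$$

Indeed, $y(x)$ is then the only solution of $\mathrm{LP}(c,x)$. So it is among the candidates, all of which are feasible for (2).

In case (a), Lemma 10 gives (7) for $c=\nabla_yf_2(v)$, where $v$ is any extreme point of $F$.

In case (b), consider the extreme rays of the cones of feasible directions at extreme points of the slices of $S$. Each such cone is determined by a set of active constraints, so there are finitely many rays. For each generator $d$ of one of them and each $v\in V$, exclude the hyperplane

$$\{c_0:(\nabla_yg(v)+c_0)\cdot d=0\}.$$

At an extreme point $v$ of $F$, inequality (6) is then strict on every extreme ray of $K_F$. This gives (7).

In case (c), define for each non-empty $\tau\subset V$ with $|\tau|\le r+1$ the vector

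$$c_\tau=\sum_\lambda\nabla_yf_2\Big(\sum_{v\in\tau}\lambda_vv\Big).$$

The outer sum runs over the convex weights $\lambda$ whose entries are multiples of $1/\nu$, so it has at most $(\nu+1)^r$ terms. Let $\mathcal C$ consist of these vectors.

By Carathéodory's theorem in $\mathbb R^r$, there are a set $\tau$ of at most $r+1$ extreme points of $F$ and a point $p'\in\operatorname{conv}\tau$ with $Cp'=Cp^*$. The gradients at $p'$ and $p^*$ coincide.

Let $d\in K_F\setminus\{0\}$. Pseudoconcavity and (U) give $\nabla_yf_2(p^*)\cdot d>0$. Hence the polynomial

$$\lambda\longmapsto\nabla_yf_2\Big(\sum_{v\in\tau}\lambda_vv\Big)\cdot d$$

is not identically zero on the simplex of weights. By (6), it is non-negative there. A polynomial of degree at most $\nu$ on a simplex is determined by its values at the points whose barycentric coordinates are multiples of $1/\nu$. One of these values is therefore positive, and $c_\tau\cdot d>0$. This proves (7).

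To solve (1), compute $y(\pi(v))$ for every $v\in V$. This identifies $V\cap\mathrm{IR}$, and a point of that set with least $f_1$ is optimal by Lemma 5. □

Case (c) includes concave quadratics of rank $r$ and products of $r$ positive affine functions. When $S$ is simple and is given by inequalities, case (a) has a version that visits only the extreme points lying in IR.

**Corollary 13.** *Assume (U), and let $f_2$ be continuously differentiable near $S$ with a uniformly sharp second level solution. Let $S$ be a simple polytope given by inequalities, and let one point of IR be known. After one initial linear program, $V\cap\mathrm{IR}$ can be listed, and (1) solved, with at most $\dim S$ linear programs per listed point.*

*Proof.* If $p\in\mathrm{IR}$ is known, one linear program gives an extreme point of $F(p)\subset\mathrm{IR}$. Since IR is a connected union of faces, its graph is connected. It therefore suffices to test the $\dim S$ edges at each listed point $v$.

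Let $e$ be such an edge, with midpoint $(x,y)$, and put $c=\nabla_yf_2(v)$. We claim that $e\subset\mathrm{IR}$ if and only if $y$ solves $\mathrm{LP}(c,x)$. Necessity follows from Lemma 10.

Conversely, suppose that $y$ solves $\mathrm{LP}(c,x)$. The active constraints are constant on $\operatorname{ri}e$, so $y'$ solves $\mathrm{LP}(c,x')$ for every $(x',y')\in\operatorname{ri}e$. For $x'$ near $\pi(v)$, the smallest face containing $(x',y(x'))$ contains $v$. By Lemma 10, $y(x')$ is then the only solution of $\mathrm{LP}(c,x')$. Thus $\operatorname{ri}e$ meets IR, and (5) gives $e\subset\mathrm{IR}$. □

We finally show what it would take to remove differentiability from Theorem 12(a). Writing complementarity as concave minimization is classical [13]. The additional task here is to obtain a bounded $S$ with few extreme points for which (U) holds on all of $S_1$.

**Theorem 14.** *Solving $\mathrm{LCP}(M,q)$ for a rational P-matrix $M$ of order $n$ and a rational $q$ reduces in polynomial time to computing $y(x)$ in a problem satisfying (U). In this problem $S$ is a simplex with $3n+1$ extreme points, $f_2$ is concave and piecewise linear, and the second level solution is uniformly sharp.*

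*Proof.* We may take $M$ integral. Let $\Delta\ge1$ be an integer of polynomial length bounding the absolute values of its minors. Put

$$\delta_{n+1}=1,\qquad\delta_i=\frac{\delta_{i+1}}{(n+1)\Delta^2},\qquad D=\operatorname{diag}(\delta_1,\dots,\delta_n).$$

Let $y=(s,w,z,u)$ range over the unit simplex of $\mathbb R^{1+3n}$, and define $S$ and $f_2$ by

$$x=w-MDz-u,\qquad f_2=\sum_{i=1}^n\Big(\min\{w_i,\,z_i+u_i\}+\min\Big\{u_i,\ s+\sum_{j<i}z_j\Big\}\Big).$$

Every column of $MD$ has $\ell_1$-norm at most one, so $\|x\|_1\le1$ on $S_1$. Since $f_2\ge0$, assumption (U) follows if $f_2$ has exactly one zero in each $S(x)$.

Fix $x\in S_1$. Call $(w,z,u)\ge0$ a *representation* if

$$x=w-MDz-u,\qquad w_i(z_i+u_i)=0\ \text{ for all } i,\qquad u_iz_j=0\ \text{ for } j<i.$$

Its *weight* is the sum of its coordinates. We show that the representations form a path along which the weight strictly decreases.

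Let $M^i$ be obtained from $MD$ by replacing its first $i$ columns with the unit vectors $e_1,\dots,e_i$. This is a P-matrix. By Theorem 4, for $0\le i\le n$ there is exactly one representation $R^i$ with $z_1=\dots=z_i=0$ and $u_{i+1}=\dots=u_n=0$.

Say that a representation has type $i$, where $1\le i\le n$, if $z_j=0$ for $j<i$ and $u_j=0$ for $j>i$. Every representation has some type. Those of type $i$ with $u_i=t$ correspond to the solution of $\mathrm{LCP}(M^{i-1},x+te_i)$, subject to the extra condition $t\,w_i(t)=0$.

The range of $t$ splits into finitely many intervals, on each of which one complementary basis gives this solution. Before scaling by $D$, the basis matrix $B$ has $j$th column $\pm e_j$ for $j<i$, and $e_j$ or $-M_j$ for $j\ge i$, where $M_j$ is the $j$th column of $M$. By Cramer's rule, all entries of $B^{-1}$ have absolute value at most $\Delta$.

If $w_i$ is basic, then $w_i'(t)=1$. If $z_i$ is basic, then $(B^{-1})_{ii}$ is minus a ratio of principal minors of $M$. In that case $z_i'(t)\le-1/(\Delta\delta_i)$, and the derivative of the weight is at most

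$$1+\frac{(n-1)\Delta}{\delta_{i+1}}-\frac1{\Delta\delta_i}=1-\frac{2\Delta}{\delta_{i+1}}<0.$$

Thus $w_i(t)-z_i(t)$ increases at a rate bounded away from zero. Let $t_i\ge0$ be the first value with $z_i(t_i)=0$. The condition $t\,w_i(t)=0$ holds exactly for $0\le t\le t_i$. So the representations of type $i$ form an arc from $R^{i-1}$ to $R^i$, possibly a single point, along which the weight strictly decreases. Joining the arcs gives the required path. It ends at $R^n$, whose weight is $\|x\|_1\le1$.

A zero of $f_2$ in $S(x)$ is of one of two kinds. Either $s=0$ and $(w,z,u)$ is a representation of weight one, or $s>0$ and $(w,z,u)=R^0$ has weight $1-s$. If $R^0$ has weight less than one, only the second kind occurs. Otherwise only the first occurs, and exactly once. This proves (U).

By Lemma 5, $y(\cdot)$ is piecewise linear. Divide $S$ into finitely many polytopes on which both $f_2$ and $\|y-y(x)\|_1$ are affine. These functions are non-negative and have the same zeros. Comparing them at the vertices of the pieces proves sharpness.

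Finally, take $x=\theta q$ with $\theta=\delta_1/\big(2n\Delta(1+\|q\|_1)\big)$. By the bound on $B^{-1}$, the solution of $\mathrm{LCP}(MD,x)$ has weight less than one. Hence $x\in S_1$, and $y(x)$ has $u=0$. The pair $(w/\theta,Dz/\theta)$ solves $\mathrm{LCP}(M,q)$. □

## 6 Conclusions

Uniqueness of the second level solution is usually imposed to make the QCBP problem well defined. When $S$ is given by its extreme points, it also yields quasi-polynomial certificates of global optimality for all continuous quasiconcave objectives. Under any of the hypotheses of Theorem 12, it reduces the whole problem to linear programming, so an enumerative algorithm needs no global minimization.

Two questions remain. A polynomial bound in Lemma 7 would make the certificates polynomial. We also do not know whether uniqueness alone gives a polynomial algorithm for concave quadratics of unbounded rank. By Theorem 14, such an algorithm for all concave objectives would solve the P-matrix linear complementarity problem, for which we know of no polynomial algorithm (see [9]).
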